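\documentclass[final,authoryear,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\dA}{\mathbb{A}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dG}{\mathbb{G}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dT}{\mathbb{T}}
\newcommand{\dW}{\mathbb{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wh}{\widehat}
\newcommand{\veps}{\varepsilon}
\newenvironment{pf1}{\noindent\textsc{Proof :} }{\hspace{\stretch{1}}$\Box$\medskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}

\begin{frontmatter}

\title{Asymmetry separates inheritance from environment\\ in Bifurcating Auto-Regressive Processes with missing data}
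\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Related cells resemble each other because they inherit from the same ancestors and because they share an environment. Bifurcating autoregressive processes (BAR) separate the two causes by assuming that the environment is renewed at each division. We drop this assumption and ask only that the environment does not distinguish even cells from odd cells. For a general nonlinear model, we determine exactly what the data reveal about inheritance. If division is symmetric, they reveal nothing more than this symmetry. If it is asymmetric, then under mild conditions a single incomplete lineage determines the whole mechanism of inheritance. For the linear model, we derive Wald's tests and the minimax rate, which is inversely proportional to the asymmetry. For the additive nonparametric model, we show that an unknown environment with arbitrary dependence leaves the classical minimax rate unchanged.
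\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{s:intro}

Bifurcating autoregressive processes (BAR) were designed by \citet{CoSt86} to tell apart two sources of resemblance in a cell lineage, inheritance and environment. Give the label $1$ to the founder of the lineage, and the labels $2k$ and $2k+1$ to the \emph{even} and \emph{odd} daughters of cell $k$. In \emph{Escherichia coli}, these two types correspond to the new pole and the old pole of the mother. In the asymmetric model of \citet{Guy07}, a characteristic $X_k$, such as the growth rate, evolves according to
\begin{equation}\label{defbar}
\left\{
\begin{array}{lcl}
X_{2k} &=& a+bX_k+\veps_{2k},\\
X_{2k+1} &=& c+dX_k+\veps_{2k+1}.
\end{array}\right.
\end{equation}
The slopes $b$ and $d$ are read as inherited effects, and the sequence $(\veps_k)$ as the effect of the environment.

\smallskip

This reading rests on a strong assumption. The estimators of \citet{Guy07}, \citet{BSG09}, \citet{DM10} and \citet{SGM11,SGM14}, and the asymmetry tests of \citet{SGM12}, require the noise to be centered given the previous generations. The nonparametric estimators of \citet{BO17} require independent pairs of noises. Longer environmental correlations have been treated through parametric models, see \citet{HB99}. Yet a daughter lives where her mother lived, culture conditions drift \citep{DSKR}, and unmeasured factors are passed on. When the environment has a memory, a regression of daughters on mothers mixes it with inheritance.

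\smallskip

The aim of this paper is to show that asymmetry removes this difficulty. We assume that the law of the environment is unchanged when two sisters, together with their descendants, are exchanged. Its dependence structure is otherwise arbitrary, and it need not be stationary. Each division is then a randomized experiment on a pair of twins, and inheritance can be measured by following its effect in their descendants. We obtain three results.

First, consider the general model $X_{2k+i}=F_i(X_k,\veps_{2k+i})$, with $F_0$ and $F_1$ unknown and increasing in the environment. We describe all the mechanisms that can explain the data (Theorem~\ref{th:set}). If $F_0=F_1$, every symmetric mechanism does, including the one with no inheritance. If $F_0\neq F_1$, then under either of two mild conditions only the true mechanism does (Theorem~\ref{th:dicho}). It can be estimated from one lineage with missing data, with confidence sets that are valid for every sample size (Theorem~\ref{th:conf}).

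Second, for model~\eqref{defbar}, we give an explicit estimator of $(a-c,b,d)$ and Wald's tests of inheritance (Theorem~\ref{th:wald}). With $N$ observed cells and an asymmetry of size $\Delta$, the minimax rate for the slopes is $\min\{1,1/(\Delta\sqrt N)\}$ (Theorem~\ref{th:linrate}).

Third, let $F_i(x,e)=f_i(x)+e$ with $f_i$ of smoothness $\beta$, and suppose that each cell also receives some noise of its own. We estimate $(f_0,f_1)$, up to a common constant, at the rate $N^{-\beta/(2\beta+1)}$ (Theorem~\ref{th:rate}). This is the rate found by \citet{BO17} for independent noise on a complete tree, and it is optimal.

\smallskip

Several ideas come from earlier work. Invariance under the symmetries of the tree was used by \citet{HSYR19} to structure covariances in lineages. Treating a randomized binary variable as an instrument, and inverting tests of this randomization, goes back to \citet{AR49} and \citet{IR05}. Our identification argument is closest to those of \citet{Tor15} and \citet{DF15} for independent observations, and uses counterfactual maps as do \citet{VX17}. In those models, a binary instrument that only shifts the regressor does not identify a nonparametric function. Here a pure shift is enough, because the unknown mechanism itself carries it from one generation to the next and produces smaller and smaller shifts. The third result also contrasts with general nonparametric instrumental regression, which is ill-posed and has slower rates \citep{HH05}.

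\smallskip

Section~\ref{s:notation} fixes the notation. Section~\ref{s:ident} deals with identification and consistency in the general model. Section~\ref{s:linear} is devoted to the linear model, and Section~\ref{s:np} to the nonparametric rate. Section~\ref{s:Ecoli} discusses the consequences for the study of aging.

\section{Notation}
\label{s:notation}

Let $\dG_n=\{2^n,\dots,2^{n+1}-1\}$ be generation $n$, and $\dT_n=\dG_0\cup\dots\cup\dG_n$. The mother of $k$ is $[k/2]$. For a word $w$ on the alphabet $\{0,1\}$, the descendant $kw$ of $k$ is defined by $k\emptyset=k$ and $k(wi)=2(kw)+i$. We write $\dW_L$ for the set of words of length at most $L$, $w^-$ for $w$ without its last letter, and $\bar w$ for $w$ with its first letter changed, with $\bar\emptyset=\emptyset$. The \emph{exchange} $\tau_k$ maps $kw$ to $k\bar w$ for all $w$ and fixes the other cells.

We set $\delta_k=1$ when cell $k$ is observed and $\delta_k=0$ otherwise. The descendants of a missing cell are missing. Let $N_n$ be the number of observed cells in $\dT_n$. For $L\geq1$, the \emph{family} of depth $L$ of cell $k$ is the vector $V_k=(X_{kw})_{w\in\dW_L}$. The completely observed families that end in generation $n$ are indexed by
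\[
\dA_{n,L}=\{k\in\dG_{n-L}:\ \delta_{kw}=1\text{ for all }w\in\dW_L\}.
\]
Let $\mu_{n,L}$ be the empirical distribution of $(V_k)_{k\in\dA_{n,L}}$, or the Dirac mass at $0$ if $\dA_{n,L}$ is empty. In the proofs, $C$ and $c_0$ denote positive constants that may change from line to line.

\section{Identification of the inherited effects}
\label{s:ident}

\subsection{Model and assumptions}

A \emph{mechanism} is a pair $F=(F_0,F_1)$ of continuous functions on $\dR^2$ such that each $F_i(x,\cdot)$ is an increasing bijection of $\dR$. Its inverse $R^F_i(x,\cdot)$ is then jointly continuous. We consider the process
\begin{equation}\label{defgen}
X_{2k+i}=F_i(X_k,\veps_{2k+i}),\qquad k\geq1,\quad i\in\{0,1\}.
\end{equation}
The following three assumptions are in force throughout the paper.
\begin{description}
\item[(AE)] For every $k$, the sequences $(X_1,(\veps_{\tau_k(j)})_{j\geq2})$ and $(X_1,(\veps_j)_{j\geq2})$ have the same law.
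\item[(AI)] The observation process $(\delta_k)$ is independent of $(X_1,(\veps_k))$.
\item[(AO)] One has $N_n\to\infty$, and $\liminf_n|\dA_{n,L}|/N_n>0$ for every $L$.
\end{description}
Assumption (\textbf{AE}) holds for independent and identically distributed exchangeable pairs $(\veps_{2k},\veps_{2k+1})$. It also allows colony effects, arbitrary generation effects, hidden symmetric BAR processes, and all centered Gaussian fields whose covariance depends only on the generations of the two cells and of their last common ancestor.

By (\textbf{AI}), we may condition on $(\delta_k)$, and we treat it as deterministic from now on. Assumption (\textbf{AO}) holds almost surely on the non-extinction set for the supercritical two-type Galton--Watson process of \citet{SGM12}, provided that a cell of either type has two observed daughters with positive probability. Indeed, the generation sizes are then equivalent to $W\pi^n$, with $\pi>1$ and $W>0$ \citep{KS66}. Given the past, the observed cells of $\dG_{n-L}$ belong to $\dA_{n,L}$ independently, with probability bounded below. Hoeffding's inequality and the Borel--Cantelli lemma give the claim.

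To recover $F$ everywhere, the observed families must also visit every region.
\begin{description}
\item[(AR)] For every $L$, one has $\lim_{K\to\infty}\sup_n\dE[\mu_{n,L}(|v|>K)]=0$ and, for every non-empty open set $O\subset\dR^{\dW_L}$, $\lim_{t\downarrow0}\limsup_n\dP(\mu_{n,L}(O)<t)=0$.
\end{description}
This assumption bears on $X$ alone. It implies that the laws of the random measures $\mu_{n,L}$ are tight, and that every limit in law has full support almost surely. No convergence is required. It holds for a stable mechanism as soon as each cell has some noise of its own, in the following sense.
\begin{description}
\item[(AS)] One has $\veps_k=U_k+\eta_k$, where $(X_1,(U_k))$ satisfies (\textbf{AE}), $\dE|X_1|\leq\Lambda$ and $\sup_k\dE|U_k|\leq\Lambda$ for some constant $\Lambda$. The $\eta_k$ are independent of each other and of $(X_1,(U_k))$. They have a common density $p$, which is positive and Lipschitz and has a finite first moment.
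\end{description}

\begin{proposition}\label{prop:AR}
If $|F_i(x,e)|\leq\gamma|x|+C(1+|e|)$ with $\gamma<1$, then \emph{(\textbf{AS})} implies \emph{(\textbf{AR})}.
\end{proposition}

\begin{pf1}
By induction on the generation, $\sup_k\dE|X_k|<\infty$, which gives the first condition. Call $k$ \emph{good} if $|X_{[k/2]}|\leq K$ and $|U_{kw}|\leq K$ for all $w\in\dW_L$. Let $\cE_{n,K}$ be the event that at least half of the cells of $\dA_{n,L}$ are good. Markov's inequality gives
\begin{equation}\label{good}
\dP(\cE_{n,K})\geq1-C/K.
\end{equation}
Condition on $X_1$, on $(U_j)$ and on $(\eta_j)_{j\in\dT_{n-L-1}}$. The families $V_k$, $k\in\dA_{n,L}$, are then independent. Each is the image of $(\eta_{kw})_{w\in\dW_L}$ by a homeomorphism that depends only on the type of $k$ and, continuously, on $X_{[k/2]}$ and $(U_{kw})_{w\in\dW_L}$. The probability that $V_k\in O$ is thus a positive and lower semicontinuous function of these variables. It is at least some $c_K>0$ for good $k$. By Chebyshev's inequality, $\dP(\cE_{n,K},\ \mu_{n,L}(O)<c_K/4)\to0$, and the second condition follows.
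\end{pf1}

\subsection{Mechanisms compatible with the data}

Any mechanism $G$ reproduces the process $X$ if it is driven by the residuals $\veps^G_{2k+i}=R^G_i(X_k,X_{2k+i})$. We say that $G$ is \emph{compatible} if these residuals satisfy (\textbf{AE}). In that case $(G,\veps^G)$ and $(F,\veps)$ generate the same data under the same assumptions, so no statistical procedure can distinguish them. The scale on which the environment is measured is arbitrary. We therefore say that $F$ is \emph{identified} if every compatible $G$ satisfies $G_i(x,\kappa(e))=F_i(x,e)$ for a single increasing bijection $\kappa$.

Fix $L$. Let $\Phi^F$ be the homeomorphism of $\dR^{\dW_L}$ that computes a family, through \eqref{defgen}, from the characteristic $x$ of its founder and the environments $(e_w)_{w\neq\emptyset}$. Let $\tau$ exchange the coordinates $w$ and $\bar w$, and set
\[
\sigma^F=\Phi^F\circ\tau\circ(\Phi^F)^{-1}.
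\]
The involution $\sigma^F$ gives the family that would have been seen if the two daughters of the founder had traded types and kept their environments.

\begin{lemma}\label{lem:sign}
Let $(s_k)_{k\in\dG_m}$ be independent uniform signs, independent of all other variables. Replacing $V_k$ by $\sigma^F(V_k)$ whenever $s_k=-1$ does not change the law of $(V_k)_{k\in\dG_m}$. In particular, if $u\circ\sigma^F=-u$, then $(X_k,u(V_k))_{k\in\dG_m}$ and $(X_k,s_ku(V_k))_{k\in\dG_m}$ have the same law.
\end{lemma}

\begin{pf1}
Apply to the environment the exchanges $\tau_k$ for which $s_k=-1$. By (\textbf{AE}), its law is unchanged. The characteristics in $\dG_m$ are not affected, and $V_k$ becomes $\sigma^F(V_k)$ for these $k$.
\end{pf1}

The next lemma rests on the uniqueness of increasing triangular transports, see \citet{BKM05}. We include the short argument.

\begin{lemma}\label{lem:rigid}
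If a probability measure $\mu$ with full support on $\dR^{\dW_L}$ is invariant under $\sigma^F$ and $\sigma^G$, then $\sigma^F=\sigma^G$.
\end{lemma}

\begin{pf1}
The coordinate $\bar w$ of $\sigma^F(v)$ depends only on the coordinates of $v$ indexed by the prefixes of $w$, and it is increasing in $v_w$. Hence $\Psi=\sigma^G\circ\sigma^F$ satisfies $\Psi(v)_w=\psi_w(z,v_w)$, where $z$ collects the coordinates indexed by the strict prefixes of $w$ and $\psi_w(z,\cdot)$ is increasing.

We show by induction on the length of $w$ that $\Psi(v)_w=v_w$ for $\mu$-almost all $v$. This is clear for $w=\emptyset$. If it holds for the strict prefixes of $w$, then $(z,\psi_w(z,v_w))$ and $(z,v_w)$ have the same law under $\mu$. Let $t$ be rational. On $\{\psi_w(z,t)\geq t\}$, the event $\{v_w\geq t\}$ is contained in $\{\psi_w(z,v_w)\geq t\}$. On the complement, the reverse inclusion holds. On each of these two sets the two events have the same measure, so they agree almost everywhere. This completes the induction. By continuity $\Psi$ is the identity, and $\sigma^F=\sigma^G$ since both maps are involutions.
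\end{pf1}

Let $\cP(F)$ be the smallest subset of $\dR^2$ that contains all pairs $(F_0(x,e),F_1(x,e))$ and is stable under all maps $(y,y')\mapsto(F_i(y,e),F_i(y',e))$. It consists of the pairs of values that one cell can take when the type of one cell in its ancestral line, itself included, is changed. Given $G$, set $\kappa^i_x(e)=R^G_i(x,F_i(x,e))$.

\begin{theorem}\label{th:set}
Under \emph{(\textbf{AR})}, the following statements are equivalent for any mechanism $G$.
\begin{enumerate}
\item[(a)] $G$ is compatible.
\item[(b)] $\sigma^G=\sigma^F$ for every depth $L$.
\item[(c)] $\kappa^0_x=\kappa^1_x$ for all $x$, and their common value $\kappa_x$ satisfies $\kappa_y=\kappa_{y'}$ for all $(y,y')\in\cP(F)$.
\end{enumerate}
\end{theorem}

\begin{pf1}
Assume (a). By Lemma~\ref{lem:sign}, applied to $F$ and to $G$, the law of each $V_k$ is invariant under $\sigma^F$ and $\sigma^G$. So is the mixture of these laws with weights $2^{-k}$, which has full support by (\textbf{AR}). Lemma~\ref{lem:rigid} gives (b).

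Assume (b). Applying $\tau_k$ to $\veps$ replaces the family of $k$, at every depth, by its image under $\sigma^F=\sigma^G$, and leaves the other cells unchanged. Its effect on $\veps^G$ is therefore to apply $\tau_k$. Thus $\veps^G$ inherits (\textbf{AE}) from $\veps$, which is (a).

Finally, let $v=\Phi^F(x,e)$ and $v'=\sigma^F(v)$. One has $\sigma^G(v)=v'$ if and only if, for all $w\neq\emptyset$, the $G$-residual of $v$ at $w$ equals that of $v'$ at $\bar w$. For words of length one, this reads $\kappa^0_x(e_w)=\kappa^1_x(e_w)$. For a longer word with last letter $i$, it reads $\kappa^i_y(e_w)=\kappa^i_{y'}(e_w)$, where $y=v_{w^-}$ and $y'=v'_{\overline{w^-}}$. As $x$, $e$ and $w$ vary, $(y,y')$ runs through $\cP(F)$ and its mirror image, while $e_w$ remains free. Hence (b) and (c) are equivalent.
\end{pf1}

We now give two conditions, each of which is enough to make $\kappa_x$ independent of $x$.
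\begin{description}
\item[(AH.1)] For some $\gamma<1$, one has $0<|F_0(x,e)-F_0(x',e)|\leq\gamma|x-x'|$ for all $e$ and all $x\neq x'$.
\item[(AH.2)] For every $y$, the function $x\mapsto F_1(x,R^F_0(x,y))$ is not constant.
\end{description}
The first says that the characteristic of the mother has an effect, and that this effect is damped. The second says that the effect of the type depends on the mother. Model~\eqref{defbar} satisfies (\textbf{AH.1}) if $0<|b|<1$, and (\textbf{AH.2}) if $b\neq d$.

\begin{theorem}\label{th:dicho}
Assume \emph{(\textbf{AR})}. If $F_0=F_1$, then every mechanism $G$ with $G_0=G_1$ is compatible. If $F_0\neq F_1$ and either \emph{(\textbf{AH.1})} or \emph{(\textbf{AH.2})} holds, then $F$ is identified.
\end{theorem}

\begin{pf1}
If $F_0=F_1$, then $\cP(F)$ is the diagonal, and (c) holds as soon as $G_0=G_1$. Now let $F_0\neq F_1$ and let $G$ be compatible. We must show that the continuous function $x\mapsto\kappa_x(e)$ is constant for each $e$.

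Assume (\textbf{AH.1}). The set $\cP(F)$ contains a pair $(y,y')$ with $y\neq y'$. Choosing $e$ such that $F_0(y,e)=0$, we get a pair $(0,t)\in\cP(F)$ with $0<|t|\leq\gamma|y-y'|$. By iteration, there are pairs $(0,t_n)\in\cP(F)$ with $t_n\neq0$ and $t_n\to0$. Set $\varphi_n(y)=F_0(t_n,R^F_0(0,y))$. For every $y$,
\[
(y,\varphi_n(y))\in\cP(F)\qquad\text{and}\qquad 0<|\varphi_n(y)-y|\leq|t_n|.
\]
Since $\varphi_n$ is continuous and has no fixed point, all its orbits tend monotonically to the same infinite limit, by steps of size at most $|t_n|$. Given two points, the orbit of one of them therefore passes within $|t_n|$ of the other. As $\kappa$ is constant along orbits, we conclude by letting $n\to\infty$.

Assume (\textbf{AH.2}), and write $T(x,y)=F_1(x,R^F_0(x,y))$, so that $(y,T(x,y))\in\cP(F)$. Fix $y$, and choose $x$, $x'$ and $t$ with $T(x,y)<t<T(x',y)$. These inequalities persist for $y'$ close to $y$. By the intermediate value theorem, $(y',t)\in\cP(F)$, so that $\kappa_{y'}=\kappa_t$. Hence $\kappa_x$ is locally constant in $x$, and therefore constant.
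\end{pf1}

Some condition is needed besides asymmetry. If $F_i(x,e)=e+i$, Theorem~\ref{th:set} shows that $G_i(x,e)=h(x)+e+i$ is compatible for every continuous function $h$ of period $1$.

\subsection{Confidence sets and consistency}

For each $L$, choose continuous functions $(\phi_{L,j})_{j\geq1}$ on $\dR^{\dW_L}$, bounded by $1$, whose integrals determine a probability measure. For $0<\alpha<1$, let $\cC_n(\alpha)$ be the set of mechanisms $G$ such that, for all $j$ and all $L$ with $\dA_{n,L}\neq\emptyset$,
\[
\big|\mu_{n,L}(\phi_{L,j}-\phi_{L,j}\circ\sigma^G)\big|\leq t_{n,L,j}=\Big(\frac{8\log(2^{L+j+1}/\alpha)}{|\dA_{n,L}|}\Big)^{1/2}.
\]
Mechanisms are endowed with the topology of locally uniform convergence.

\begin{theorem}\label{th:conf}
For every $n$, one has $\dP(F\in\cC_n(\alpha))\geq1-\alpha$. Assume in addition \emph{(\textbf{AR})}, and let $\log(1/\alpha_n)=o(N_n)$. If $\cK$ is a compact set of mechanisms none of which is compatible, then $\dP(\cC_n(\alpha_n)\cap\cK\neq\emptyset)\to0$.
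\end{theorem}

\begin{pf1}
The function $u=\phi_{L,j}-\phi_{L,j}\circ\sigma^F$ is bounded by $2$ and satisfies $u\circ\sigma^F=-u$. By Lemma~\ref{lem:sign} and Hoeffding's inequality, $F$ violates the constraint $(L,j)$ with probability at most $\alpha2^{-L-j}$. This proves the first claim.

For a sequence $\mu=(\mu_L)_{L\geq1}$ of probability measures, set
\[
\varrho(G,\mu)=\sum_{L,j\geq1}2^{-L-j}\big|\mu_L(\phi_{L,j}-\phi_{L,j}\circ\sigma^G)\big|.
\]
Locally uniform convergence of mechanisms implies that of their inverses, hence that of the maps $\sigma^G$. So $\varrho$ is jointly continuous, and $\varrho_{\cK}(\mu)=\min_{G\in\cK}\varrho(G,\mu)$ is continuous. Write $\mu_n=(\mu_{n,L})_L$. If $\cC_n(\alpha_n)$ meets $\cK$, then
\[
\varrho_{\cK}(\mu_n)\leq\sum_{L,j}2^{-L-j}\min(2,t_{n,L,j}),
\]
and this deterministic bound tends to $0$ by (\textbf{AO}).

From any subsequence, extract one along which $\mu_n$ converges in law to some $\mu$. Lemma~\ref{lem:sign} gives $\dE[\mu_{n,L}(u)^2]\leq4/|\dA_{n,L}|$, so that $\varrho(F,\mu)=0$ almost surely. Each $\mu_L$ is thus invariant under $\sigma^F$, and it has full support by (\textbf{AR}). If $\varrho(G,\mu)=0$, Lemma~\ref{lem:rigid} and Theorem~\ref{th:set} show that $G$ is compatible. Hence $\varrho_{\cK}(\mu)>0$ almost surely, and the portmanteau theorem gives the second claim.
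\end{pf1}

This yields a consistent estimator of any identified mechanism. Fix the scale of the environment by requiring $F_0(0,e)=e$. Let $(\cK_j)$ be an increasing sequence of compact sets of mechanisms, normalized in this way, whose union contains $F$. For instance, $\cK_j$ may consist of the $j$-Lipschitz normalized mechanisms with $|G_1(0,0)|\leq j$ and slopes in $e$ at least $1/j$. Select $\wh F_n$ in $\cC_n(1/N_n)\cap\cK_j$, for the first $j$ such that this set is not empty. If $F\in\cK_{j_0}$, then $\wh F_n\in\cK_{j_0}$ with probability tending to $1$. Theorem~\ref{th:conf}, applied to $\cK_{j_0}$ deprived of an open neighborhood of $F$, shows that $\wh F_n\to F$ in probability.

\section{Inheritance in the linear model}
\label{s:linear}

\subsection{Model and estimator}

We return to model~\eqref{defbar}. The sum $a+c$ cannot be separated from the level of the environment. The remaining parameters are
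\[
\theta=(\theta_1,\theta_2,\theta_3)^t=\big(a-c,\ b-d,\ (b+d)/2\big)^t.
\]
We write $\vartheta=(\theta_1,\theta_2)^t$, so that the Euclidean norm $|\vartheta|$ measures the asymmetry. In this section, sums are over $k\in\dA_{n,2}$, and $M=|\dA_{n,2}|$. Set $Z_k=(1,X_k)^t$ and
\[
D_k=X_{2k}-X_{2k+1},\qquad E_k=\tfrac12(X_{4k}+X_{4k+1}-X_{4k+2}-X_{4k+3}).
\]
Let $\xi_k$ and $\zeta_k$ be the same two contrasts computed on $\veps$. Equation~\eqref{defbar} gives
\[
D_k=\vartheta^tZ_k+\xi_k,\qquad E_k=\theta_3D_k+\zeta_k,
\]
and both $\xi_k$ and $\zeta_k$ change sign under $\tau_k$. This suggests the two-stage least-squares estimator $\wh\theta_n=(\wh\vartheta_n^t,\wh\theta_{3,n})^t$ given by
\[
\bs Q_n=\frac1M\sum Z_kZ_k^t,\qquad
\wh\vartheta_n=\bs Q_n^{-1}\frac1M\sum Z_kD_k,\qquad
\wh D_k=\wh\vartheta_n^tZ_k,\qquad
\wh\theta_{3,n}=\frac{\sum\wh D_kE_k}{\sum\wh D_k^2}.
\]
It is set to $0$ when it is not defined. Since $\sum\wh D_kD_k=\sum\wh D_k^2$, one has
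\begin{equation}\label{error}
\wh\theta_n-\theta=\wh{\bs B}_n\frac1M\sum u_k,\qquad
u_k=\begin{pmatrix}\xi_kZ_k\\ \zeta_kZ_k\end{pmatrix},\qquad
\wh{\bs B}_n=\begin{pmatrix}\bs Q_n^{-1}&0\\0&\wh\vartheta_n^t/(\wh\vartheta_n^t\bs Q_n\wh\vartheta_n)\end{pmatrix}.
\end{equation}
Let $\bs\Gamma_n=M^{-1}\sum u_ku_k^t$. Let $\wh{\bs\Gamma}_n$ be the same matrix with $\xi_k$ and $\zeta_k$ replaced by $D_k-\wh D_k$ and $E_k-\wh\theta_{3,n}D_k$, and set $\wh{\bs V}_n=\wh{\bs B}_n\wh{\bs\Gamma}_n\wh{\bs B}_n^t$.

\subsection{Inheritance tests}

Let $\bs K$ be a $q\times3$ matrix of rank $q$, and let $t_0\in\dR^q$. We test $\bs{H_0}$: $\bs K\theta=t_0$ against $\bs{H_1}$: $\bs K\theta\neq t_0$ with the statistic
\[
W_n=M(\bs K\wh\theta_n-t_0)^t(\bs K\wh{\bs V}_n\bs K^t)^{-1}(\bs K\wh\theta_n-t_0).
\]
The absence of inheritance, $b=d=0$, is the case $\theta_2=\theta_3=0$.

\begin{theorem}\label{th:wald}
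Assume \emph{(\textbf{AR})}, $\sup_k\dE[X_k^8]<\infty$ and $(a,b)\neq(c,d)$. Then $\sqrt{N_n}(\wh\theta_n-\theta)$ is bounded in probability. The statistic $W_n$ converges in law to $\chi^2(q)$ under $\bs{H_0}$, and tends to infinity in probability under $\bs{H_1}$.
\end{theorem}

\begin{pf1}
The moments $\dE|u_k|^4$ are bounded, so $\bs Q_n$ and $\bs\Gamma_n$ are bounded in probability, and $\max_k|u_k|=O_{\dP}(M^{1/4})$. The four coordinates of $u_k=u(V_k)$ are linearly independent polynomials in $V_k$. Let $\chi$ be a continuous function with compact support and values in $[0,1]$, equal to $1$ on a ball. Then $\bs\Gamma_n\geq\mu_{n,2}(\chi uu^t)$, and by (\textbf{AR}) every limit in law of the right-hand side is positive definite. So $\bs\Gamma_n^{-1}$ is bounded in probability, and the same argument applies to $\bs Q_n^{-1}$.

By Lemma~\ref{lem:sign}, the $u_k$ are centered and orthogonal, whence $M^{-1/2}\sum u_k=O_{\dP}(1)$. Equation~\eqref{error} gives first $\wh\vartheta_n-\vartheta=O_{\dP}(M^{-1/2})$ and then, since $\vartheta\neq0$, $\wh\theta_n-\theta=O_{\dP}(M^{-1/2})$. Let $\bs B_n$ be $\wh{\bs B}_n$ with $\vartheta$ in place of $\wh\vartheta_n$. Then $\wh{\bs B}_n-\bs B_n$ and $\wh{\bs\Gamma}_n-\bs\Gamma_n$ tend to $0$ in probability. Moreover, $\bs\Sigma_n=\bs K\bs B_n\bs\Gamma_n\bs B_n^t\bs K^t$ and its inverse are bounded in probability. Under $\bs{H_0}$, we obtain
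\[
W_n=\Big|\sum v_k\Big|^2+o_{\dP}(1),\qquad v_k=M^{-1/2}\bs\Sigma_n^{-1/2}\bs K\bs B_nu_k.
\]
The matrices $\bs B_n$ and $\bs\Sigma_n$ do not depend on the signs of the $u_k$. By Lemma~\ref{lem:sign}, $\sum v_k$ therefore has the law of $\sum s_kv_k$. Now $\sum v_kv_k^t=\bs I_q$, and $\max_k|v_k|\to0$ in probability. Lindeberg's theorem, applied given the $v_k$, shows that $\sum s_kv_k$ converges in law to $\cN(0,\bs I_q)$. Under $\bs{H_1}$, $\bs K\wh\theta_n-t_0$ has a non-zero limit and $\wh{\bs V}_n$ is bounded in probability, so $W_n\to\infty$.
\end{pf1}

The next result shows how the precision depends on the asymmetry, and that this dependence cannot be improved. Set $C_1=\sup_k\dE[|Z_k|^2(\xi_k^2+\zeta_k^2)]$, and let $\lambda_{\min}$ denote the smallest eigenvalue.

\begin{theorem}\label{th:linrate}
\emph{(i)} For all $n$, all $\nu>0$ and all $0<t\leq|\vartheta|\sqrt M$,
\[
\dP\Big(|\wh\theta_{3,n}-\theta_3|>\frac{t}{|\vartheta|\sqrt M}\Big)\leq\dP\big(\lambda_{\min}(\bs Q_n)<\nu\big)+\frac{4C_1}{\nu^2t^2}.
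\]
\emph{(ii)} Let $0<\Delta\leq1$ and $\lambda=\min\{1/2,1/(\Delta\sqrt{N_n})\}$. There are two Gaussian models satisfying \eqref{defbar} and \emph{(\textbf{AE})}, both with $\vartheta=(\Delta,0)^t$, such that any estimator of $\theta_3$ based on the observed cells of $\dT_n$ makes an error of at least $\lambda/2$, with probability at least $1/4$, in one of them.
\end{theorem}

\begin{pf1}
(i) Let $\Pi$ be the orthogonal projection of $\dR^{M}$ on the span of the vectors $(1)_k$ and $(X_k)_k$. One has $\wh D=(\vartheta^tZ_k)_k+\Pi\xi$ and $|\wh\theta_{3,n}-\theta_3|\leq|\Pi\zeta|/|\wh D|$. On $\{\lambda_{\min}(\bs Q_n)\geq\nu\}$, the vector $(\vartheta^tZ_k)_k$ has norm at least $|\vartheta|\sqrt{\nu M}$, and
\[
|\Pi\xi|^2+|\Pi\zeta|^2\leq\frac1{\nu M}\Big|\sum u_k\Big|^2.
\]
By orthogonality, the right-hand side has mean at most $C_1/\nu$. It exceeds $\nu t^2/4$ with probability at most $4C_1/(\nu^2t^2)$. Otherwise, $|\wh D|\geq|\vartheta|\sqrt{\nu M}/2$ and $|\Pi\zeta|\leq t\sqrt\nu/2$, which gives the bound.

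(ii) Let $(\eta_k)_{k\geq1}$ be independent standard Gaussian variables. For $b\in\{0,\lambda\}$, set $m^b_1=0$, $m^b_{2k+i}=bm^b_k+(-1)^i\Delta/2$ and $X_k=m^b_k+\eta_k$. This is model~\eqref{defbar} with $a=-c=\Delta/2$, $d=b$ and $\veps_k=\eta_k-b\eta_{[k/2]}$, so (\textbf{AE}) holds. One has $|m^b_k|\leq\Delta$ and $|m^\lambda_k-m^0_k|\leq\lambda\Delta$. The Kullback--Leibler divergence between the two laws of the data is thus at most $N_n\lambda^2\Delta^2/2\leq1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, and the claim follows.
\end{pf1}

In the two models of (ii), the $X_k$ are independent with unit variance and bounded means. So $C_1$ is bounded by an absolute constant, and $\lambda_{\min}(\bs Q_n)$ exceeds an absolute positive constant with probability tending to $1$. As $M$ is of order $N_n$, the bounds (i) and (ii) match.

\section{Nonparametric rate of convergence}
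\label{s:np}

\subsection{Model and estimator}

We now consider the additive model
\[
X_{2k+i}=f_i(X_k)+\veps_{2k+i}
\]
under (\textbf{AS}). The field $(U_k)$ and the density $p$ are unknown.

We compare two lines of descent from a cell $k$, namely $k,k0,k00,\dots$ and $k,k1,k10,k100,\dots$ They differ only by their first type. Accordingly, set $\iota_0=1$ and $\iota_j=0$ for $j\geq1$. For a pair $g=(g_0,g_1)$ and $y=(y_0,y_1,\dots)$, define $\Delta^g_0=0$ and
\[
\Delta^g_{j+1}(y)=g_0(y_j)-g_{\iota_j}\big(y_j-\Delta^g_j(y)\big).
\]
The function $\Delta^g_j$ depends only on $(y_0,\dots,y_{j-1})$. It is the gap that the mechanism $g$ creates between the two lines after $j$ generations, when they meet the same environments and the first line takes the values $y$. In particular, $\Delta^g_1=g_0-g_1$.

Fix $\beta\geq1$, $\gamma<1$, $L\geq1$ and $R,\Lambda,\ell>0$. Set $I=[-R,R]$ and $J=[-R-2\Lambda,R+2\Lambda]$. Let $\cF$ be the class of pairs $g$ such that
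\begin{itemize}
\item $g_0$ and $g_1$ are $\gamma$-Lipschitz on $\dR$;
\item their H\"older norms of order $\beta$ on $J$, which include the supremum norm, are at most $\Lambda$;
\item the oscillation of $\Delta^g_L$ over $I^L$ is at least $\ell$.
\end{itemize}
For $L=1$, the last condition says that $g_0-g_1$ is not constant. In general, it leaves out very little.

\begin{lemma}\label{lem:except}
Let $f_0\neq f_1$ be $\gamma$-Lipschitz, with $f_0$ strictly monotone. If all the functions $\Delta^f_j$ are constant, then $f_0$ and $f_1$ are affine with the same slope.
\end{lemma}

\begin{pf1}
The constants $\Delta_j$ satisfy $\Delta_1\neq0$ and $\Delta_{j+1}=f_0(y)-f_0(y-\Delta_j)$ for all $y$ and all $j\geq1$. They are therefore non-zero and tend to $0$. The function $f_0(y)-y\Delta_{j+1}/\Delta_j$ has period $\Delta_j$, so $\Delta_{j+1}/\Delta_j$ equals $b=\lim_{y\to\infty}f_0(y)/y$ for all $j\geq1$. The continuous function $f_0(y)-by$ has arbitrarily small periods, hence is constant. Finally, $f_1=f_0-\Delta_1$.
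\end{pf1}

Thus every smooth asymmetric pair of strictly monotone contractions belongs to some class $\cF$, except for the parallel lines already treated in Section~\ref{s:linear}. Since a constant can be moved into the environment, we use the loss
\[
\operatorname{dist}(g,f)=\inf_{t\in\dR}\ \max_{i\in\{0,1\}}\|g_i-f_i-t\|_{L^2(I)}.
\]

The estimator is built from pairwise comparisons on a net, in the manner of \citet{LC73} and \citet{Bir83}. In this section, $\dA=\dA_{n,L+1}$, $M=|\dA|$ and $r=M^{-\beta/(2\beta+1)}$. By the entropy bound of \citet{KT61}, there is a finite set $\cN\subset\cF$ with
\begin{equation}\label{entropy}
\log|\cN|\leq Cr^{-1/\beta}=CMr^2,
\end{equation}
such that every element of $\cF$ is within $r$ of an element of $\cN$, uniformly on $J$.

Let $0\leq j\leq L$ and $g,g'\in\cF$. For $y\in I^{j+1}$, one has $|\Delta^g_j(y)|\leq2\Lambda$, so $y_j-\Delta^g_j(y)\in J$. Define the weight
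\[
w_j^{g,g'}(y)=(g'_0-g_0)(y_j)-(g'_{\iota_j}-g_{\iota_j})\big(y_j-\Delta^g_j(y)\big)
\]
on $I^{j+1}$, and set it to $0$ elsewhere. We write $\|\cdot\|$ for the $L^2$ norm of such functions. The map $\Theta^g(y)=(y_i-\Delta^g_i(y))_{0\leq i\leq j}$ is a triangular bijection of $\dR^{j+1}$. It preserves Lebesgue measure, and both it and its inverse are Lipschitz, uniformly in $g\in\cF$. Denote the two lines by
\[
A_k=(X_k,X_{k0},\dots,X_{k0^j}),\qquad B_k=(X_k,X_{k1},X_{k10},\dots,X_{k10^{j-1}}),
\]
with $A_k=B_k=X_k$ if $j=0$. With $\psi=\arctan$, $w=w_j^{g,g'}$ and the residuals $\veps^g_{2k+i}=X_{2k+i}-g_i(X_k)$, set
\[
Y_j(g,g')=\frac1M\sum_{k\in\dA}\Big[w(A_k)\,\psi\big(\veps^g_{k0^{j+1}}\big)-w\big((\Theta^g)^{-1}B_k\big)\,\psi\big(\veps^g_{k10^j}\big)\Big].
\]
The estimator $\wh f_n$ is a minimizer over $g\in\cN$ of
\[
\mathcal Y(g)=\max_{0\leq j\leq L}\ \max_{g'\in\cN}\ \frac{|Y_j(g,g')|}{\|w_j^{g,g'}\|+r}.
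\]

\subsection{Optimal rate}

The comparison of the two lines only gives access to increments of the unknown function. The following Poincar\'e inequality shows that nothing is lost in recovering the function from them.

\begin{lemma}\label{lem:poincare}
There is a constant $C$ such that, for every $g\in\cF$ and every continuous function $h$ on $J$,
\[
\inf_{t\in\dR}\int_I(h-t)^2\leq C\int_{I^{L+1}}\Big(h(y_L)-h\big(y_L-\Delta^g_L(y)\big)\Big)^2dy.
\]
\end{lemma}

\begin{pf1}
The function $\Delta=\Delta^g_L$ is $C$-Lipschitz on $I^L$, with oscillation at least $\ell$. Let $m$ be its minimum, and $T=[m+\ell/3,m+2\ell/3]$. There are a cube $Q$ of volume at least $c_0$ and a vector $v$ such that $Q$ and $Q+v$ lie in $I^L$, with $\Delta\leq\min T$ on $Q$ and $\Delta\geq\max T$ on $Q+v$. For $y\in Q$, the image of the $C$-Lipschitz function $s\in[0,1]\mapsto\Delta(y+sv)$ contains $T$. Hence $\int_0^1\varphi(\Delta(y+sv))\,ds\geq c_0\int_T\varphi$ for every $\varphi\geq0$. Integrating over $Q$ gives $\int_{I^L}\varphi\circ\Delta\geq c_0\int_T\varphi$. The integral on the right-hand side of the lemma is therefore at least $c_0\int_IS$, where
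\[
S(x)=\int_T(h(x)-h(x-t))^2dt.
\]
If $x,x'\in I$ and $|x-x'|\leq|T|/2$, the intervals $x-T$ and $x'-T$ overlap on a length at least $|T|/2$. Averaging the triangle inequality over this overlap gives
\[
(h(x)-h(x'))^2\leq\frac4{|T|}\big(S(x)+S(x')\big).
\]
Cut $I$ into a bounded number of equal intervals of length at most $|T|/4$, and integrate over $x$ and $x'$ in the same interval or in adjacent ones. The variance of $h$ on each interval, and the squared difference between its means on adjacent intervals, are then at most $C\int_IS$. The result follows.
\end{pf1}

\begin{theorem}\label{th:rate}
\emph{(i)} Assume \emph{(\textbf{AS})}. For every $\alpha>0$, there are $C$ and $n_0$, which do not depend on $f\in\cF$ nor on the law of $(X_1,(U_k))$, such that for $n\geq n_0$,
\[
\dP\Big(\operatorname{dist}(\wh f_n,f)>CN_n^{-\beta/(2\beta+1)}\Big)\leq\alpha.
\]
\emph{(ii)} Suppose that some element of $\cF$ satisfies the three defining bounds strictly. Let $X_1=0$, $U_k=0$ for all $k$, and let $p$ be the standard Gaussian density. There is $c_0>0$ such that, for large $n$, any estimator has a loss of at least $c_0N_n^{-\beta/(2\beta+1)}$, with probability at least $1/2$, for some $f\in\cF$.
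\end{theorem}

\begin{pf1}
\emph{Step 1: conditional law of the two lines.} Let $m=n-L-1$. As in Lemma~\ref{lem:sign}, we do not change the law of the data by applying each exchange $\tau_k$, $k\in\dG_m$, to the field $U$ independently with probability $1/2$. Do so, and let $\cH$ be generated by $X_1$, the original field $U$ and $(\eta_i)_{i\in\dT_{m-1}}$. Given $\cH$, the families indexed by $\dA$ are independent.

Fix $j\leq L$. By induction on $j$, $(\Theta^f)^{-1}B_k$ is the line obtained from $X_k$ by using $f_0$ at every step, together with the environments met along $B_k$. The exchange $\tau_k$ maps one line to the other. So, given $\cH$, the vectors $(A_k,\veps_{k0^{j+1}})$ and $((\Theta^f)^{-1}B_k,\veps_{k10^j})$ have the same density
\[
q_k(y,z)=p(y_0-x_k)\ \frac12\sum_{e\in\{0,1\}}p(z-U_{ke0^j})\prod_{i=1}^jp\big(y_i-f_0(y_{i-1})-U_{ke0^{i-1}}\big).
\]
Here $x_k=X_k-\eta_k$ is $\cH$-measurable. Let $q$ be the average of the $q_k$ over $\dA$. Since $p$ is bounded and Lipschitz, and $f_0$ is Lipschitz,
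\begin{equation}\label{smooth}
\int q_k(y,z)\,dz\leq C,\qquad\int|q(y,z)-q(y',z)|\,dz\leq C|y-y'|.
\end{equation}
Let $\cE_{n,K}\in\cH$ be the event of \eqref{good}, for families of depth $L+1$ and the original field. Choose $K$ so that its probability is at least $1-\alpha/2$. On this event, $q\geq c_0$ on $I^{j+1}\times[-1,1]$. We work on $\cE_{n,K}$ from now on, and constants may depend on $K$.

\smallskip
\emph{Step 2: conditional means.} Fix $g,g'\in\cN$. Write $h_i=f_i-g_i$, $w=w_j^{g,g'}$, $H_j=w_j^{g,f}$ and $\overline Y_j(g,g')=\dE[Y_j(g,g')|\cH]$. As $\Theta^f$ and $\Theta^g$ preserve Lebesgue measure, $((\Theta^g)^{-1}B_k,\veps_{k10^j})$ has conditional density $q_k((\Theta^f)^{-1}\Theta^gy,z)$. Therefore
\[
\overline Y_j(g,g')=\iint w(y)\Big[\psi\big(z+h_0(y_j)\big)\,q(y,z)-\psi\big(z+h_{\iota_j}(y_j-\Delta^g_j(y))\big)\,q\big((\Theta^f)^{-1}\Theta^gy,z\big)\Big]dy\,dz.
\]
On $I^{j+1}$, the recursion defining the gaps gives $|\Delta^f_{i+1}-\Delta^g_{i+1}|\leq|H_i|+|\Delta^f_i-\Delta^g_i|$ for $i<j$. Consequently,
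\[
|(\Theta^f)^{-1}\Theta^gy-y|\leq C|\Theta^gy-\Theta^fy|\leq C\sum_{i<j}|H_i(y)|.
\]
By \eqref{smooth} and the Cauchy--Schwarz inequality, replacing the second density by $q(y,z)$ changes $\overline Y_j$ by at most $C\|w\|\sum_{i<j}\|H_i\|$. The two arguments of $\psi$ differ by $H_j(y)$. The mean value formula then gives
\begin{equation}\label{mean}
\Big|\overline Y_j(g,g')-\int wH_j\,\omega\Big|\leq C\|w\|\sum_{i<j}\|H_i\|,
\end{equation}
for a function $\omega$ with $c_0\leq\omega\leq C$ on $I^{j+1}$. The lower bound holds because $|h_i|\leq2\Lambda$ on $J$, $\psi'$ is positive, and $q\geq c_0$ when $|z|\leq1$.

\smallskip
\emph{Step 3: fluctuations.} Given $\cH$, the terms of $Y_j(g,g')$ are independent and bounded by $C$. By \eqref{smooth}, their second moments are at most $C\|w\|^2$. For $t\geq1$, Bernstein's inequality gives
\[
\dP\big(|Y_j(g,g')-\overline Y_j(g,g')|>tr(\|w\|+r)\ \big|\ \cH\big)\leq2\exp(-c_0tMr^2).
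\]
Take for $t$ a large constant, and use \eqref{entropy}. For large $n$, outside an event of probability $\alpha/2$, we get
\begin{equation}\label{fluct}
|Y_j(g,g')-\overline Y_j(g,g')|\leq Cr\big(\|w_j^{g,g'}\|+r\big)\qquad\text{for all }j\leq L\text{ and }g,g'\in\cN.
\end{equation}

\emph{Step 4: conclusion of \emph{(i)}.} Let $f^*\in\cN$ be within $r$ of $f$ on $J$. For $g=f^*$, all the $H_i$ are bounded by $2r$. So \eqref{mean} and \eqref{fluct} give $\mathcal Y(f^*)\leq Cr$, and hence $\mathcal Y(\wh f_n)\leq Cr$.

Now take $g=\wh f_n$ and $g'=f^*$. By \eqref{fluct}, $|\overline Y_j(g,g')|\leq Cr(\|w\|+r)$. Moreover $|w-H_j|\leq2r$, so \eqref{mean} yields
\[
c_0\|w\|^2\leq Cr(\|w\|+r)+C\|w\|\sum_{i<j}\|H_i\|.
\]
It follows that $\|H_j\|\leq\|w\|+Cr\leq C(r+\sum_{i<j}\|H_i\|)$. By induction, $\|H_j\|\leq Cr$ for all $j\leq L$. For $j=0$, this reads $\|h_0-h_1\|_{L^2(I)}\leq Cr$. For $j=L$, Lemma~\ref{lem:poincare} turns it into $\inf_t\|h_0-t\|_{L^2(I)}\leq Cr$. Thus $\operatorname{dist}(\wh f_n,f)\leq Cr$, and $M\geq c_0N_n$ by (\textbf{AO}).

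\smallskip
\emph{Step 5: proof of \emph{(ii)}.} We use the classical construction of \citet[Sections 2.5 and 2.6]{Tsy09}. Let $\rho=N_n^{-1/(2\beta+1)}$. Let $\varphi\neq0$ be a smooth function supported in $(0,1)$, with zero integral. Starting from the given element of $\cF$, add to both components the function
\[
s\rho^\beta\sum_{0\leq i<[2R/\rho]}e_i\,\varphi\big((x+R)/\rho-i\big),\qquad e_i\in\{0,1\}.
\]
For small $s>0$, all these pairs belong to $\cF$. Their differences have zero integral on $I$, so the infimum in the loss is reached at $t=0$. The Varshamov--Gilbert lemma provides $\exp(c_0/\rho)$ of them at mutual distances at least $c_0s\rho^\beta$. By the chain rule along the observed tree, the Kullback--Leibler divergence between the corresponding laws is at most $Cs^2N_n\rho^{2\beta}=Cs^2/\rho$. For $s$ small enough, Fano's inequality gives the result.
\end{pf1}

\section{Consequences for aging detection in Escherichia coli}
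\label{s:Ecoli}

The tests of \citet{SGM12,SGM14} found asymmetry in the growth rates recorded by \citet{SMT05}. Whether the handicap of the old pole accumulates over generations depends on the slopes. When $b=d$, for example, the gap between the fixed points $a/(1-b)$ and $c/(1-d)$ is $(a-c)/(1-b)$.

Least squares can find such an accumulation where there is none. Take $b=d=0$ and $a-c=\Delta$. Let the environment be a stationary symmetric BAR process with slope $\rho>0$ and variance $v$. For a mother drawn uniformly in a generation, the regression of either daughter on her has slope $\rho v/(v+\Delta^2/4)$. The fitted gap between the fixed points then exceeds the true gap $\Delta$. The estimator of Section~\ref{s:linear} is free of this bias. Theorem~\ref{th:linrate} shows that, when the asymmetry is small, this protection requires more data than least-squares confidence intervals suggest.

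We have not reanalyzed these data, and three limits should be kept in mind. Assumption (\textbf{AE}) excludes an environment that treats the two types differently, except through an effect that can be absorbed in $F_0$ and $F_1$. Assumption (\textbf{AI}) excludes losses that depend on the characteristic. Finally, the estimator of Section~\ref{s:np} uses the constants of the class $\cF$ and is meant to establish the rate, not to be computed. The nonparametric rate for non-additive mechanisms, and near pairs of parallel lines, remains open.

\end{document}
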